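# Online Control of Unknown Time-Varying Linear Systems from Outputs with Minimax Regret Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The task in online control is to steer a dynamical system nearly as well as a policy chosen in hindsight. When the system is both unknown and time-varying, available guarantees either require the full state and i.i.d. noise, or come without matching lower bounds. This paper determines the minimax dynamic regret, up to logarithmic factors, for stable partially observed linear systems with adversarial disturbances and strongly convex costs. Suppose that over $T$ steps the system changes $L$ times with total variation $V$, and the comparator policy switches $S$ times with path length $P$. The minimax regret is then of order
$$\sqrt T+\min\{\sqrt{LT},\,V^{2/5}T^{3/5}\}+\min\{S,\,P^{2/3}T^{1/3}\},$$
and a polynomial-time controller attains it without knowing $L,V,S$ or $P$. The controller maintains its model with a two-window change point test, run at random times and on random window lengths. We also obtain the minimax rate for time-varying LQG control, and the optimal exponents of $L$ and $V$ for general convex costs.

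## 1 Introduction

Online control concerns a decision maker who chooses the inputs of a dynamical system one step at a time and is judged by regret against a class of policies. In applications such as robotics and power networks, the dynamics are unknown, only some outputs are measured, and the dynamics change through wear, faults or reconfiguration. The controller must then decide how much performance to give up in order to keep its model current.

The time-invariant problem is well developed. For unknown systems with adversarial disturbances, regret $\tilde O(T^{2/3})$ is achievable with convex costs [2, 3], and $\tilde O(\sqrt T)$ with strongly convex costs [4]. Time variation has been treated when the dynamics are known or revealed. In that setting there are adaptive regret bounds [5], and there are bounds against moving comparators of order $\sqrt{T(1+P)}$ for convex costs [6] and $P^{2/3}T^{1/3}$ for the linear quadratic regulator (LQR) [7].

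Much less is known when the system is both unknown and time-varying. The paper [8] bounds the regret on each interval by $\tilde O(T^{2/3})$ plus a term measuring the variability of the system, which yields $\tilde O((L+1)T^{2/3})$ over $L+1$ constant pieces. The paper [9] uses change detection to obtain $\tilde O(L^{1/5}T^{4/5})$, but needs state and disturbance feedback, and either matched disturbances or linear costs. The closest work is [10], which obtains the optimal rates $\tilde O(\sqrt{LT})$ and $\tilde O(V^{2/5}T^{3/5})$ for the LQR when stabilizing controllers are supplied. However, it relies on an observed state, i.i.d. noise and a fixed quadratic cost. To our knowledge, the optimal rates were unknown under partial observation, even with Gaussian noise, and were also unknown under adversarial disturbances.

Our starting point is the change point test of Xin, Chiu and Sundaram [1]. They fit one model on a reference window and another on a test window, and raise an alarm when the two differ by more than the sum of their confidence radii. They study detection and do not consider regret. We apply this comparison to the impulse response. The false alarm guarantee then limits how often the controller starts over, and the true alarm guarantee limits how long it uses a wrong model.

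The paper makes the following contributions.

- We give a controller with the regret stated in the abstract, together with a matching lower bound. The terms involving $L$ and $V$ are unavoidable even against a single fixed policy.
- For LQG control with changing dynamics, we show that the minimax excess cost over the optimal policy that knows the entire future of the system has order $\sqrt T+\min\{\sqrt{LT},V^{2/5}T^{3/5}\}$.
- For general convex costs, we obtain regret $\tilde O(T^{2/3}+\min\{L^{1/3}T^{2/3},V^{1/4}T^{3/4}\}+\sqrt{PT})$. This improves the exponents in [8, 9], and the dependence on $L$ and $V$ cannot be improved.

## 2 Mathematical Notation and Terminology

A prime denotes transposition, and $[a;b]$ denotes vertical stacking. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For $H\succ0$, let $\|K\|_H^2=\operatorname{tr}(KHK')$. Empty matrix products equal the identity, and signals with a nonpositive time index are zero.

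The notation $\tilde O(\cdot)$ hides a factor polynomial in $\log(T/\delta)$ and in the constants $p,q,m,R,W,\kappa,(1-\rho)^{-1},\beta$ introduced below. It also hides polynomial factors in $1/\alpha$, $\sigma$ and $1/\nu$ in the results that assume these constants to be positive. It hides no dependence on the state dimension or on $L,V,S,P$.

## 3 Problem formulation and algorithm

Let $T\ge2$. For $k=1,\dots,T$, the system is
$$x_{k+1}=A_kx_k+B_ku_k+w_k,\qquad y_k=C_kx_k+e_k,\qquad x_1=0,\tag{1}$$
with input $u_k\in\mathbb R^p$ and output $y_k\in\mathbb R^q$. At step $k$ the controller sees $y_k$, chooses $u_k$, and pays $c_k(y_k,u_k)$. It then receives a subgradient $(\nabla_yc_k,\nabla_uc_k)$ of $c_k$ at $(y_k,u_k)$. The matrices, disturbances and costs are unknown sequences, fixed before the interaction starts.

**Assumption 1.** For known $\kappa,W\ge1$ and $\rho\in(0,1)$, we have $\|A_{k-1}\cdots A_t\|\le\kappa\rho^{k-t}$ for all $t\le k$. Moreover, $\|B_k\|,\|C_k\|\le\kappa$ and $\|w_k\|,\|e_k\|\le W$.

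**Assumption 2.** For some $\alpha\ge0$, each function $c_k(y,u)-\alpha\|u\|^2$ is convex. The subgradients of $c_k$ at $(y,u)$ have norm at most $\beta(1+\|y\|+\|u\|)$, for a known $\beta\ge1$.

We call the costs *curved* if $\alpha>0$. Strongly convex costs are curved. The changes of the system are measured by
$$\Delta_k=\|A_{k+1}-A_k\|+\|B_{k+1}-B_k\|+\|C_{k+1}-C_k\|,\qquad L=\#\{k<T:\Delta_k>0\},\qquad V=\sum_{k<T}\Delta_k.$$
Change points may be arbitrarily close together.

Let $\bar y_k$ be the output of (1) when all inputs are zero. We compare against sequences of the disturbance response policies of [3].

**Definition 1 (Comparator).** Fix $m,R\ge1$. A comparator is a sequence $M_k=[M_k^0\ \cdots\ M_k^{m-1}]$ with $\|M_k\|_F\le R$. It plays $u_k^*=\sum_{l<m}M_k^l\bar y_{k-l}$, which produces outputs $y_k^*$. We define
$$S=\#\{k<T:M_{k+1}\ne M_k\},\qquad P=\sum_{k<T}\|M_{k+1}-M_k\|_F,$$
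$$\mathcal R(M)=\sum_{k=1}^T\big(c_k(y_k,u_k)-c_k(y_k^*,u_k^*)\big).$$

Unrolling (1) gives
$$y_k=\bar y_k+\sum_{i=1}^{k-1}G^i_{k-i}u_{k-i},\qquad G_k^i=C_{k+i}A_{k+i-1}\cdots A_{k+1}B_k,\qquad\|G_k^i\|\le\kappa^3\rho^{i-1}.\tag{2}$$
Set
$$\chi=\frac{\kappa^3}{1-\rho},\qquad Y_0=2\chi W,\qquad U=R\sqrt m\,Y_0+\sqrt p+1,\qquad Y=Y_0+\chi U,\qquad\Lambda=\beta(1+Y+U).$$
Then $\|\bar y_k\|\le Y_0$ and $\|u_k^*\|\le U-2$. Our controller always has $\|u_k\|\le U$. Hence $\|y_k\|\le Y$, and the observed subgradients have norm at most $\Lambda$.

Let $h$ be the smallest positive integer with $\chi\rho^h\le1/(TU^2)$. For $k\le T-h$, the model that we track is the truncated impulse response $G_k=[G_k^1;\dots;G_k^h]$. For $\delta\in(0,1/2]$, set
$$\iota=\log(5T^2/\delta),\qquad\gamma=\sqrt{8hp\iota}\,Y,\qquad D=\Lambda(1+\sqrt h\,\gamma).$$

**Windows.** A *pulse* at step $k$ draws $u_k$ uniformly from $\{\pm1\}^p$ and then plays zero for $h-1$ steps. Its response is $o_k=[y_{k+1};\dots;y_{k+h}]$. A *window* consists of $N$ consecutive pulses, at steps $k_1,\dots,k_N$, and returns
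$$\hat G=\frac1N\sum_{l=1}^No_{k_l}u_{k_l}'.$$
This is the least squares estimate with the input Gram matrix replaced by its mean. A reference window of $4^j$ pulses and a test window of $4^i$ pulses raise an alarm if
$$\|\hat G^{ref}-\hat G^{test}\|>\gamma2^{-j}+\gamma2^{-i}+\gamma2^{-j}.\tag{3}$$
The first two terms are the confidence radii. The third ensures that every alarm corresponds to a definite amount of variation.

**Control steps.** Outside windows, the input is predicted from the raw history
$$z_k=[y_k;\dots;y_{k-m+1};u_{k-1};\dots;u_{k-m-h+1}]\in\mathbb R^d,\qquad\|z_k\|\le Z:=\sqrt{2m+h}\,Y.$$
After step $k+h$, we estimate the derivative of the total cost with respect to $u_k$ by
$$\hat g_k=\nabla_uc_k+(\hat G^{ref})'[\nabla_yc_{k+1};\dots;\nabla_yc_{k+h}],\tag{4}$$
where $\hat G^{ref}$ is the reference in force at step $k$. Since $\|\hat G^{ref}\|\le\sqrt{hp}\,Y\le\gamma$, we have $\|\hat g_k\|\le D$.

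**The predictor.** In each round, the predictor receives $z$, outputs $u$, and then receives a vector $g$. Let $\Gamma=\{2^{-l}/(4U):0\le l\le\lceil\log_2T\rceil\}$. The round starts by adding, for each $\lambda\in\Gamma$, a new expert with rate $\lambda$ and state $(K,H,\theta)=(0,I_d,1)$.

Every expert projects its matrix $K\in\mathbb R^{p\times d}$ onto $\{K:\|Kz\|\le U\}$ in the norm $\|\cdot\|_H$. It calls the result $K^+$ and proposes $a=K^+z$. The output is
$$u=\frac{\sum\theta\lambda a}{\sum\theta\lambda},$$
where the sums run over all experts. Thus $\|u\|\le U$. With $\phi(a)=\lambda g'(a-u)+\lambda^2\|a-u\|^2$, each expert then updates, in this order,
$$\theta\leftarrow\theta e^{-\phi(a)},\qquad H\leftarrow H+\lambda^2zz',\qquad K\leftarrow K^+-\tfrac12\nabla\phi(a)z'H^{-1}.\tag{5}$$

Algorithm 1 combines these parts. Its parameter $r$ equals 2 for curved costs and 1 for general convex costs. Let $T_j=2^{(2+r)j}$ and $\pi_{j,i}=4^{j-i}/(2T_j)$, so that $\sum_{i=0}^j\pi_{j,i}<1$.

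---

**Algorithm 1: Control with Randomized Two-Window Tests**

**Input:** $T,\delta,r,m,R,W,\kappa,\rho,\beta$. The algorithm stops after step $T$.

1. Create $h+1$ copies of the predictor, and set $j=0$.
2. Run a reference window of $4^j$ pulses to obtain $\hat G^{ref}$.
3. Repeat $T_j$ times:
   - (a) At the current step $k$, give $z_k$ to copy number $k\bmod(h+1)$ and play its output. After step $k+h$, give that copy the vector $\hat g_k/D$.
   - (b) Draw $i\in\{0,\dots,j\}$ with probabilities $\pi_{j,i}$, and draw nothing with the remaining probability. If $i$ is drawn, run a test window of $4^i$ pulses. If (3) holds, raise an alarm, set $j=0$, and go to line 2.
4. Increase $j$ by one and go to line 2.

---

One pass through lines 2 and 3 is a *stage* with index $j$. The stages up to and including the next alarm form an *epoch*. A stage with index $j\ge1$ follows a completed stage with index $j-1$, so $j\le1+\log_8T$.

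**Remark 1.** The running time is polynomial. There are $O(T\log T)$ experts, and for $z\neq0$ the projection has the closed form $K^+=K+(a-Kz)z'H^{-1}/(z'H^{-1}z)$, where $a$ is $Kz$ clipped to the ball of radius $U$. An unstable system is covered if a gain $F$ is known for which $A_k+B_kFC_k$ satisfies Assumption 1. One then treats $u_k-Fy_k$ as the input and defines comparators for the closed loop. Strongly convex costs remain curved under this substitution.

**Remark 2 (Origin of the components).** The form of the test comes from [1]. Random checks at several scales come from non-stationary bandits [11, 12], and were adapted to the LQR in [10]. Reductions from control to learning with delayed feedback appear in [13, 14]. The predictor combines the tilted weights of MetaGrad [15], experts with different starting times [16], and Newton steps with a constraint on the prediction [17].

## 4 Finite Sample Analysis of Algorithm 1

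Section 4.1 bounds the cost of maintaining the model and the regret of the predictor. Section 4.2 derives the upper and lower bounds on control performance. For $r\in\{1,2\}$, define
$$\Phi_r=T^{\frac2{2+r}}+\min\Big\{L^{\frac r{2+r}}T^{\frac2{2+r}},\ V^{\frac r{3+r}}T^{\frac3{3+r}}\Big\}.$$
Explicitly, $\Phi_2=\sqrt T+\min\{\sqrt{LT},V^{2/5}T^{3/5}\}$ and $\Phi_1=T^{2/3}+\min\{L^{1/3}T^{2/3},V^{1/4}T^{3/4}\}$.

### 4.1 Intermediate results

We begin by relating changes of the impulse response to changes of the system.

**Lemma 1.** For $k+i<T$, we have $\|G_{k+1}^i-G_k^i\|\le\kappa^4\sum_{t=k}^{k+i}\Delta_t$. Consequently, the sequence $(G_k)_{k\le T-h}$ has $L_G=\tilde O(L)$ changes and total variation $V_G=\tilde O(V)$.

**Proof.** Replace the factors of $G_k^i$ by their successors one at a time, from left to right. Each replacement contributes one difference of consecutive matrices, multiplied on each side by a product of norm at most $\kappa^2$. This proves the inequality. Summing over $i\le h$ gives $\|G_{k+1}-G_k\|\le h\kappa^4\sum_{t=k}^{k+h}\Delta_t$, and each $\Delta_t$ appears for at most $h+1$ values of $k$. $\square$

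For $k<T-4^ih$, let $\bar G_{k,i}$ be the average of $G_{k+1+lh}$ over $0\le l<4^i$. This deterministic matrix is what a test window of $4^i$ pulses would estimate if it were started after step $k$. Call a control step $k$ *$i$-exposed* if
$$k<T-4^ih\qquad\text{and}\qquad\|\bar G_{k,i}-\hat G^{ref}\|>4\gamma2^{-i}.$$
The next lemma controls false alarms, the number of tests, and the time until a true alarm.

**Lemma 2.** With probability at least $1-\delta$, the following hold for every stage and every $0\le i\le j$, where $j$ is the index of the stage.

- (a) If the stage ends in an alarm, it contains steps $k,t\le T-h$ with $\|G_k-G_t\|>\gamma2^{-j}$.
- (b) The stage has at most $4^{j-i}+\iota$ test windows of $4^i$ pulses.
- (c) The stage has at most $2\iota/\pi_{j,i}$ control steps that are $i$-exposed.

**Proof.** For a pulse at step $k$, (2) gives $o_k=G_ku_k+o_k^0$, where $o_k^0$ depends only on earlier inputs and on the fixed disturbances. Hence $o_ku_k'$ has conditional mean $G_k$. Also $\|o_ku_k'\|_F\le\sqrt{hp}\,Y$.

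Condition on the history at the start of a window of $N$ pulses that finishes within the horizon. By Lemma 7 in the appendix, its estimate is within $\gamma/\sqrt N$ of the average of $G_k$ over its pulses, except with probability $2e^{-\iota}$. There are at most $T$ windows. Suppose that all of them are accurate in this sense.

For (a), inequality (3) implies that the two window averages differ by more than $\gamma2^{-j}$. So some term of one average differs by more than this from some term of the other.

For (b), the count $X$ is dominated by a binomial variable with mean $4^{j-i}/2$. Thus $\mathbb Ee^X\le\exp(4^{j-i})$, and by Markov's inequality (b) fails with probability at most $e^{-\iota}$.

For (c), whether a step is $i$-exposed is determined before the draw in line 3(b). The probability that the stage has $\lceil\iota/\pi_{j,i}\rceil$ such steps, with $i$ drawn after none of the first $\lceil\iota/\pi_{j,i}\rceil$, is therefore at most $e^{-\iota}$. If $i$ is drawn after an $i$-exposed step, then accuracy gives $\|\hat G^{ref}-\hat G^{test}\|>3\gamma2^{-i}$. Since $i\le j$, this triggers (3) and ends the stage.

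There are at most $T$ stages, each with at most $2T$ values of $i$. The total failure probability is at most $(2T+4T^2)e^{-\iota}\le\delta$. $\square$

For a control step $k\le T-h$, let $\varepsilon_k=\|G_k-\hat G^{ref}\|$. Let $T_{win}$ be the total number of steps spent in windows.

**Lemma 3.** On the event of Lemma 2, $T_{win}+\sum_k\varepsilon_k^r=\tilde O(\Phi_r)$.

**Proof.** Put $\mu_i=\min\{2^{-ri}T,\,4^iL,\,8^iV\}$. A minimum is at most any weighted geometric mean, so
$$\mu_i\le(2^{-ri}T)^{\frac2{2+r}}(4^iL)^{\frac r{2+r}}\qquad\text{and}\qquad\mu_i\le(2^{-ri}T)^{\frac3{3+r}}(8^iV)^{\frac r{3+r}}.$$
The powers of 2 cancel in both expressions, and hence $\mu_i\le\Phi_r$.

Consider a stage with index $j$. By Lemma 2(b), its windows take $\tilde O(4^j)$ steps. Its control steps with $\varepsilon_k\le5\gamma2^{-j}$ contribute at most $T_j(5\gamma2^{-j})^r=\tilde O(4^j)$ to the sum.

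We always have $\varepsilon_k\le\chi+\sqrt{hp}\,Y\le\gamma$. So each remaining control step satisfies $5\gamma2^{-i}<\varepsilon_k\le10\gamma2^{-i}$ for some $i\le j$. For a given $i$, there are three cases.

1. *The step is $i$-exposed.* By Lemma 2(c), these steps contribute at most
$$\frac{2\iota}{\pi_{j,i}}(10\gamma2^{-i})^r=4\iota(10\gamma)^r\,2^{rj}2^{(2-r)i}=\tilde O(4^j).$$
2. *The step has $k\ge T-4^ih$.* There are at most $4^ih+1$ such steps, and they contribute $\tilde O(4^j)$.
3. *Neither holds.* Then $\|\bar G_{k,i}-G_k\|>\gamma2^{-i}$. So $G$ varies by more than $\gamma2^{-i}$ within the $4^ih$ steps after $k$. Over the whole horizon, this happens for at most $\min\{T,\,4^ihL_G,\,8^ihV_G/\gamma\}$ values of $k$. By Lemma 1, these steps contribute $\tilde O(\mu_i)$ over all stages together.

Apart from case 3, an epoch whose last stage has index $j$ therefore contributes $\tilde O(4^j)$. Such an epoch lasts at least $T_j/16$ steps. By Lemma 2(a), the number of epochs that end with an alarm at index $j$ is at most
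$$\min\{16T/T_j,\ L_G,\ 2^jV_G/\gamma\}.$$
These epochs contribute $\tilde O(\mu_j)$ in total. The final epoch has $T_j\le16T$, so it contributes $\tilde O(T^{2/(2+r)})$. Summing over the $O(\log T)$ values of $i$ and $j$ completes the proof. $\square$

We turn to the predictor. The following bound is deterministic and is proved in the appendix.

**Lemma 4.** Run the predictor for at most $T$ rounds on any sequence with $\|z_t\|\le Z$ and $\|g_t\|\le1$. Let $I$ be an interval of rounds, let $\lambda\in\Gamma$, and let $K^*$ satisfy $\|K^*z_t\|\le U$ for all $t\in I$. Then
$$\sum_{t\in I}g_t'(u_t-K^*z_t)\le\lambda\sum_{t\in I}\|u_t-K^*z_t\|^2+\frac{\log(T|\Gamma|)+\|K^*\|_F^2+d\log(1+TZ^2)}{\lambda}.$$

The comparator uses the signal $\bar y$, which the controller does not observe. Nevertheless, up to a negligible error, its input is a linear function of the controller's own history $z_k$. This lets us apply Lemma 4 without estimating $\bar y$. To handle drift, we replace the comparator by a random one with the same mean. A related smoothing is used in [18].

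Let $\mathcal C$ be the set of control steps in $[m+h,T-h]$, and let $v_k=u_k-u_k^*$. Define
$$\Psi(s)=\min\{S,P/s\}+\min\{L,V/s\}.$$

**Lemma 5.** For every run of Algorithm 1, every comparator, every $\lambda\in\Gamma$ and every $s\in(0,1]$,
$$\sum_{k\in\mathcal C}\hat g_k'v_k\le D\lambda\sum_{k\in\mathcal C}\|v_k\|^2+\tilde O\Big(\lambda Ts^2+\frac{1+\Psi(s)}\lambda\Big).$$

**Proof.** For $k\ge m+h$, let $K_k$ be the coefficient matrix of the linear map
$$z_k\mapsto\sum_{l<m}M_k^l\Big(y_{k-l}-\sum_{i=1}^hG^i_{k-l-i}u_{k-l-i}\Big).$$
By (2) and the choice of $h$,
$$\|K_kz_k-u_k^*\|\le R\sqrt m\,U\chi\rho^h\le1/T.\tag{6}$$
We have $\|K_k\|_F=\tilde O(1)$, and Lemma 1 gives
$$\|K_{k+1}-K_k\|_F\le\tilde O(1)\Big(\|M_{k+1}-M_k\|_F+\sum_{t=k-m-h+1}^k\Delta_t\Big).\tag{7}$$

Fix the run, and let $\omega=s/(Z\sqrt{pd})$. For the analysis only, draw one $p\times d$ matrix $\Xi$ with entries uniform on $[0,1)$. Set $\tilde K_k=\omega\lfloor K_k/\omega+\Xi\rfloor$ entrywise. Then $\mathbb E\tilde K_k=K_k$ and $\|(\tilde K_k-K_k)z_k\|\le s$. In particular, $\|\tilde K_kz_k\|\le(U-2)+1/T+s\le U$.

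An entry of $\tilde K_k$ changes with probability at most $1/\omega$ times the change in the same entry of $K_k$. By (7) and the subadditivity of $x\mapsto\min\{1,x\}$, the expected number of changes of $\tilde K$ is at most
$$\sum_k\min\big\{1,\ \sqrt{pd}\,\|K_{k+1}-K_k\|_F/\omega\big\}=\tilde O(\Psi(s)).$$

On each time interval where $\tilde K$ is constant, apply Lemma 4 to each of the $h+1$ copies. Summing and averaging over $\Xi$ gives
$$\frac1D\sum_{k\in\mathcal C}\hat g_k'(u_k-K_kz_k)\le\lambda\sum_{k\in\mathcal C}\big(\|u_k-K_kz_k\|^2+s^2\big)+\tilde O\Big(\frac{1+\Psi(s)}\lambda\Big).$$
By (6), replacing $K_kz_k$ with $u_k^*$ changes each side by $\tilde O(1)$. $\square$

The last intermediate result concerns the Gaussian case.

**Assumption 3 (LQG).** The matrices satisfy Assumption 1. The disturbances $w_k\sim\mathcal N(0,\Sigma_w)$ and $e_k\sim\mathcal N(0,\Sigma_e)$ are all independent, with $\operatorname{tr}\Sigma_w,\operatorname{tr}\Sigma_e\le\sigma^2$ and $\Sigma_e\succeq\nu I$. The cost is $y'Q_yy+u'Q_uu$, with $0\preceq Q_y\preceq\frac\beta2I$ and $\alpha I\preceq Q_u\preceq\frac\beta2I$. The constants $\alpha,\beta,\sigma,\nu>0$ are known.

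Let $J^*$ be the smallest expected total cost of a causal output feedback policy that knows the whole sequence $(A_k,B_k,C_k)_{k\le T}$ and the noise covariances.

**Lemma 6.** Under Assumption 3, there are $m,R=\tilde O(1)$, determined by the known constants and $T$, and a deterministic comparator with $S=\tilde O(1+L)$ and $P=\tilde O(1+V)$, whose expected cost is at most $J^*+\tilde O(1)$.

The proof is in the appendix.

### 4.2 Main results: Upper and lower bounds on the regret

The first theorem covers adversarial disturbances and costs.

**Theorem 1 (Dynamic Regret).** Let Assumptions 1 and 2 hold. With probability at least $1-\delta$, Algorithm 1 satisfies the following for all comparators simultaneously.

- (i) If $\alpha>0$ and $r=2$, then $\mathcal R(M)\le\tilde O\big(\Phi_2+\min\{S,P^{2/3}T^{1/3}\}\big)$.
- (ii) If $r=1$, then $\mathcal R(M)\le\tilde O\big(\Phi_1+\sqrt{PT}\big)$.

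**Proof.** Assumption 2 gives
$$c_k(y_k,u_k)-c_k(y_k^*,u_k^*)\le\nabla_yc_k'(y_k-y_k^*)+\nabla_uc_k'v_k-\alpha\|v_k\|^2.$$
By (2), $y_k-y_k^*=\sum_iG^i_{k-i}v_{k-i}$. Summing over $k$ and collecting the coefficient of each $v_k$ yields
$$\mathcal R(M)\le\sum_{k=1}^T\big(g_k'v_k-\alpha\|v_k\|^2\big),\qquad g_k=\nabla_uc_k+\sum_{i=1}^{T-k}(G_k^i)'\nabla_yc_{k+i}.$$
Here $\|g_k\|\le\Lambda(1+\chi)$ and $\|v_k\|\le2U$, so every summand is at most $\tilde O(1)$. For $k\in\mathcal C$, (4) gives $\|g_k-\hat g_k\|\le\sqrt h\,\Lambda\varepsilon_k+\Lambda/T$. At most $T_{win}+m+2h$ steps lie outside $\mathcal C$. Therefore
$$\mathcal R(M)\le\tilde O(1+T_{win})+\sum_{k\in\mathcal C}\Big(\hat g_k'v_k+\sqrt h\,\Lambda\varepsilon_k\|v_k\|-\alpha\|v_k\|^2\Big).\tag{8}$$
From now on we work on the event of Lemma 2.

(i) Take the largest $\lambda\in\Gamma$ with $D\lambda\le\alpha/2$, so that $1/\lambda\le\max\{4U,4D/\alpha\}$. If there is no such $\lambda$, then $T\le D/\alpha$ and the regret is at most $\tilde O(1)$. Combine (8) with Lemma 5 and with
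$$\sqrt h\,\Lambda\varepsilon_k\|v_k\|\le\frac\alpha2\|v_k\|^2+\frac{h\Lambda^2}{2\alpha}\varepsilon_k^2.$$
The total coefficient of $\|v_k\|^2$ is nonpositive, so Lemma 3 gives
$$\mathcal R(M)\le\tilde O\big(\Phi_2+Ts^2+\Psi(s)\big).$$

Let $X=1+\min\{S,P^{2/3}T^{1/3}\}+\min\{L,V^{2/3}T^{1/3}\}\le2T$, and take $s=\sqrt{X/(2T)}$. Either $S\le X$, or $P^{2/3}T^{1/3}\le X$ and then $P/s\le\sqrt2X$. The same alternative holds for $L$ and $V$. Thus $Ts^2+\Psi(s)=O(X)$.

Finally, since $L\le T$, the quantity $\min\{L,V^{2/3}T^{1/3}\}$ is at most $\sqrt{LT}$, and it is at most $T^{2/5}(V^{2/3}T^{1/3})^{3/5}=V^{2/5}T^{3/5}$. It is therefore at most $\Phi_2$.

(ii) Take $s=1$, and take $\lambda\in\Gamma$ within a factor 2 of $\frac1{4U}\sqrt{(1+\Psi(1))/(2T)}$. Using $\|v_k\|\le2U$ in (8), Lemmas 3 and 5 give
$$\mathcal R(M)\le\tilde O\Big(\Phi_1+\sqrt{T(1+P+\min\{L,V\})}\Big).$$
Since $L\le T$, the term $\sqrt{T\min\{L,V\}}$ is at most both $L^{1/3}T^{2/3}$ and $V^{1/4}T^{3/4}$. $\square$

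The regret is always at most $\tilde O(T)$, so the choice $\delta=1/T$ gives the same bounds in expectation. For Gaussian noise, we can compete with every policy.

**Theorem 2 (LQG Control).** Let Assumption 3 hold. Run Algorithm 1 with $r=2$, $\delta=T^{-2}$, $W=1+4\sigma\sqrt{\log T}$, and $m,R$ from Lemma 6. Then
$$\mathbb E\sum_{k=1}^Tc_k(y_k,u_k)-J^*=\tilde O(\Phi_2).$$

**Proof.** A centered Gaussian vector with $\mathbb E\|w\|^2\le\sigma^2$ satisfies $\mathbb E\exp(\|w\|^2/(4\sigma^2))\le\sqrt2$. Hence all disturbances have norm at most $W$, except with probability $3T^{-3}$.

Condition on such disturbances and apply Theorem 1(i) to the comparator of Lemma 6. For that comparator,
$$\min\{S,P^{2/3}T^{1/3}\}=\tilde O\big(T^{1/3}+\min\{L,V^{2/3}T^{1/3}\}\big)=\tilde O(\Phi_2).$$
So the regret is at most $\tilde O(\Phi_2)$ outside an event of probability $O(T^{-2})$.

The bound $\|u_k\|\le U$ holds on every run, so the total cost has second moment $\tilde O(T^2)$. By the Cauchy–Schwarz inequality, the exceptional event adds $\tilde O(1)$ to the expected cost. The comparator's cost is nonnegative, so taking expectations and using Lemma 6 completes the proof. $\square$

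The third theorem shows that these rates cannot be improved, even by a controller that is told the amount of change.

**Theorem 3 (Lower Bounds).** There are absolute constants $c,T_0>0$ with the following property. Let $T\ge T_0$, $L,S\in[0,T]$ and $V,P\ge0$, and fix any controller. In each case below, there is an instance with at most $L$ changes, variation at most $V$, and all problem constants bounded by absolute constants, such that the stated bound holds.

- (i) With curved costs, $\mathbb E\mathcal R(M)\ge c\big(\Phi_2+\min\{S,P^{2/3}T^{1/3}\}\big)$ for a comparator with at most $S$ switches and path length at most $P$.
- (ii) Under Assumption 3, $\mathbb E\sum_kc_k(y_k,u_k)-J^*\ge c\Phi_2$.
- (iii) With convex costs, $\mathbb E\mathcal R(M)\ge c\Phi_1/\log T$ for a comparator with path length at most $\Phi_1^3/T^2$.

**Proof.** It suffices to prove each bound on average over a random instance. As in [10, 19], we hide the sign of a small input gain. In this proof, superscripts in parentheses denote coordinates.

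Take $r=2$ in (i) and (ii), and $r=1$ in (iii). For a small absolute constant $c_0\le1/16$, set
$$N=1+\Big\lfloor c_0\min\big\{L,\ V^{\frac{2+r}{3+r}}T^{\frac1{3+r}}\big\}\Big\rfloor,\qquad\tau=\lfloor(T-2)/N\rfloor.$$
With $c_0$ small and $T_0$ large, we have $\tau\ge T/(2N)$, and $\tau$ exceeds any required absolute constant. Also $N\tau^{2/(2+r)}=\Omega(\Phi_r)$.

Place $N$ consecutive blocks of length $\tau$ in $[2,T-1]$. On each block let $b_k=\pm\eta$, with an independent uniform sign, and extend the first and last signs to the remaining steps. Each construction below has $\eta\le\tau^{-1/(2+r)}$, at most $N-1\le L$ changes, and variation at most $4\eta(N-1)$. This variation is zero if $N=1$. Otherwise it is at most $8N^{(3+r)/(2+r)}T^{-1/(2+r)}\le V$. We apply Lemma 8 of the appendix to each block, conditionally on the past.

*(i)* Let $\eta=(40\tau)^{-1/4}$. Let $\xi_k\in\mathbb R^2$ have independent coordinates with density $\cos^2(\pi x/2)$ on $[-1,1]$. Consider
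$$x^{(1)}_{k+1}=b_ku_k^{(1)}+(\xi_k^{(1)}-b_k),\qquad x^{(2)}_{k+1}=b_k\big(x_k^{(1)}+u_k^{(2)}\big)+\xi^{(2)}_k,\qquad y_k=[1;x_k],$$
where the constant output is supplied by $e_k$. The cost is
$$(u^{(1)}-1)^2+(u^{(2)}+x^{(1)})^2+(x^{(1)})^2-2x^{(2)}.$$
The assumptions hold with $\kappa=1$, $\rho=\alpha=1/2$ and $W=2$.

Put $a_k=[u_k^{(1)}-1;\,u_k^{(2)}+x_k^{(1)}]$ and $\mu=[0;1]$. Then $x_{k+1}=b_ka_k+\xi_k$, and the expected cost is at least
$$\sum_{k<T}\mathbb E\|a_k-b_k\mu\|^2+J_0,\qquad J_0=(T-1)\big(\mathbb E(\xi_1^{(1)})^2-\eta^2\big).$$

Consider the fixed comparator that plays $u_k^{(1)}=1$ and $u_k^{(2)}=-\bar x_k^{(1)}$, where $\bar y_k=[1;\bar x_k]$. It has $a_k=b_{k-1}\mu$, with $b_0=0$. Its expected cost is therefore at most $J_0+4N\eta^2$. By Lemma 8(b), the expected regret is at least
$$N\eta^2(\tau/16-4)=\Omega(N\sqrt\tau)=\Omega(\Phi_2).$$

For the remaining term, let $N'=\lfloor\frac12\min\{S,P^{2/3}T^{1/3}\}\rfloor$. We may assume $N'\ge1$. Take zero system matrices, $y_k=1$, and $c_k=(u-\zeta_k)^2$ with independent uniform signs $\zeta_k$. Every controller has expected cost at least $T$.

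On each of $N'$ blocks of length $\tau'=\lfloor T/N'\rfloor$, let $M_k=\operatorname{sign}(\sum\zeta_t)/(2\sqrt{\tau'})$, where the sum is over the block. Let $M_k=0$ afterwards. This comparator has at most $N'\le S$ switches and path length at most $N'/\sqrt{\tau'}\le P$. Khintchine's inequality gives $\mathbb E|\sum\zeta_t|\ge\sqrt{\tau'/2}$, so its expected cost is at most $T-N'(2^{-1/2}-1/4)$. Taking the worse of the two instances proves (i).

*(ii)* Keep $\eta=(40\tau)^{-1/4}$, and consider
$$x^{(1)}_{k+1}=w_k^{(1)},\qquad x^{(2)}_{k+1}=x_k^{(1)}+b_ku_k,\qquad y_k=x_k+e_k,$$
with standard Gaussian noises and cost $(y^{(2)})^2+u^2$. For $k\ge2$,
$$y^{(2)}_{k+1}-\tfrac12y_k^{(1)}=b_ku_k+\xi_k,$$
where the $\xi_k\sim\mathcal N(0,3/2)$ are independent of each other and of the whole sequence $y^{(1)}$.

Let $\mu_k=-y_k^{(1)}/(2(1+\eta^2))$. Completing the square shows that the optimal informed policy plays $b_k\mu_k$ for $2\le k<T$. It also shows that the excess cost of any controller is at least $\sum_{k=2}^{T-1}\mathbb E(u_k-b_k\mu_k)^2$.

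These $\mu_k$ are i.i.d. centered Gaussians with variance in $[1/4,1/2]$. By Chebyshev's inequality, the sum of their squares over a block lies in $[\tau/8,\tau]$ with probability at least $1/2$. Conditioning on $y^{(1)}$ and applying Lemma 8(b) gives excess cost at least $N\eta^2\tau/256=\Omega(\Phi_2)$.

*(iii)* We adapt the multi-scale random walk of [20]. Let $\ell=\lfloor\log_2\tau\rfloor+1$ and $\eta=1/(5\ell\tau^{1/3})$. For $\tau$ large, $\eta\tau\ge64$.

Index a block by $t=1,\dots,\tau$, and let $t^-$ be $t$ minus the largest power of 2 dividing $t$. Define $\zeta_0=0$ and $\zeta_t=\zeta_{t^-}+\xi_t/\ell$, where the $\xi_t$ are independent scalars with the density used in (i). Then $|\zeta_t|\le1$. Use independent walks in different blocks, and set $\zeta_k=0$ elsewhere. Consider
$$x_{k+1}=[u_k;\ b_ku_k+\zeta_k],\qquad y_k=[1;x_k],$$
with cost
$$|u-x^{(1)}|+\psi(u)+\psi(u)^2-x^{(2)},\qquad\psi(u)=\max\{|u|-1,0\}.$$

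The comparator $u_k^*=\operatorname{sign}(b_k)$ has path length at most $2(N-1)\le\Phi_1^3/T^2$. Its expected cost is at most $2N-\eta(T-1)$.

Let $\bar u$ be $u$ clipped to $[-1,1]$. For a block, define
$$E=\sum_{t=2}^\tau|\bar u_t-\bar u_{t-1}|+\sum_{t=1}^\tau\psi(u_t)^2,\qquad f_\pm=E+\eta\sum_{t=1}^\tau(1\mp\bar u_t).$$
Since $\psi(u)-b_ku\ge-b_k\bar u$, the expected regret is at least the sum over blocks of $\mathbb Ef_{\operatorname{sign}(b)}$, minus $2N$. Also $f_++f_-\ge\eta\tau$.

Set $u_0=0$ in the block's indexing, and let $a_t=\ell(u_t-u_{t^-})$. The observations in the block are equivalent to the values $ba_t+\xi_t$. Each index lies in at most $\ell$ of the intervals $(t^-,t]$, and equals $t^-$ for at most $\ell$ values of $t$. Hence
$$\sum_ta_t^2\le3\ell^2\sum_t\Big(2|\bar u_t-\bar u_{t^-}|+\psi(u_t)^2+\psi(u_{t^-})^2\Big)\le6\ell^3(1+E).$$
If $\sum_ta_t^2>1/(10\eta^2)$, then $1+E>\frac{125}{60}\eta\tau$, and so $f_\pm\ge E\ge\eta\tau$. Lemma 8(a) now gives expected regret at least $N(\eta\tau/16-2)=\Omega(\Phi_1/\log T)$. $\square$

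**Remark 3. Interpretation of the theorems.** Theorems 1(i) and 3(i) identify the minimax regret for curved costs jointly in $T,L,V,S$ and $P$, up to logarithmic factors. Theorems 2 and 3(ii) do the same for LQG control. Thus hiding the state and making the disturbances adversarial leave the exponents of the fully observed stochastic LQR [10] unchanged. In Theorem 3(iii), the comparator has $\sqrt{PT}\le\Phi_1\sqrt{\Phi_1/T}$. The term $\sqrt{PT}$ in Theorem 1(ii) therefore cannot account for that lower bound, and the exponents in $\Phi_1$ are optimal.

**The effect of the window lengths.** In [1], one window length sets the balance between accuracy and delay. Here, the probabilities $\pi_{j,i}$ spend the same expected number of pulses on every length. Large model errors are found by short, frequent tests, while small errors are left to long, rare ones. Random timing prevents a fixed sequence of systems from placing its changes between the tests.

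**The effect of curvature.** The model enters the controller only through the gradient estimate (4). For curved costs, a model error $\varepsilon_k$ costs $\varepsilon_k^2$ in (8). For general convex costs it costs $\varepsilon_k$. This is the source of the gap between $\Phi_2$ and $\Phi_1$.

## 5 Conclusion

This paper considered online control of unknown, partially observed linear systems with changing dynamics. A randomized two-window test keeps the impulse response accurate at the optimal cost, with no knowledge of how much the system changes. Combined with a predictor acting on past inputs and outputs, it gives the minimax dynamic regret for curved costs and for LQG control, and the optimal exponents of $L$ and $V$ for convex costs.

The results require stability or a known stabilizing gain, and an environment that is fixed in advance. We have not optimized the dependence on the dimensions or on the stability margin. For convex costs, we also leave open whether the dependence on $L$ and $V$ is necessary against a comparator that never switches.

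## Appendix

### A.1 Auxiliary results

The first result is the Hilbert space form of Azuma's inequality.

**Lemma 7** [21, Theorem 3.5]. Let $X_1,\dots,X_N$ be martingale differences in a Hilbert space, with $\|X_l\|\le b$. Then for all $x>0$,
$$\Pr\Big(\Big\|\sum_lX_l\Big\|\ge x\Big)\le2\exp\big(-x^2/(2Nb^2)\big).$$

The second is a sequential version of Le Cam's two-point method. Call a density $\varphi$ *regular* if, for all $v$,
$$\int\sqrt{\varphi(x)\varphi(x-v)}\,dx\ge1-\tfrac54\|v\|^2.$$
In one dimension, one minus this integral is at most $\frac12v^2\int\big(\frac{d}{dx}\sqrt\varphi\big)^2$. This bound equals $\pi^2v^2/8$ for the density $\cos^2(\pi x/2)$ on $[-1,1]$, and $v^2/12$ for $\mathcal N(0,3/2)$. Both densities are therefore regular. Products of regular densities are also regular.

**Lemma 8.** Let $b$ be uniform on $\{\pm\eta\}$. A learner chooses vectors $a_1,\dots,a_\tau$ in turn, and observes $ba_t+\xi_t$ after choosing $a_t$. The $\xi_t$ are i.i.d. with a regular density and are independent of $b$.

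- (a) Let $f_\pm\ge0$ be functions of $(a_1,\dots,a_\tau)$ with $f_++f_-\ge F$. Suppose that $\min\{f_+,f_-\}\ge F$ whenever $\sum_t\|a_t\|^2>1/(10\eta^2)$. Then $\mathbb Ef_{\operatorname{sign}(b)}\ge F/16$.
- (b) If $\mu_1,\dots,\mu_\tau$ are fixed and $40\eta^4\sum_t\|\mu_t\|^2\le1$, then $\mathbb E\sum_t\|a_t-b\mu_t\|^2\ge\frac{\eta^2}{16}\sum_t\|\mu_t\|^2$.

**Proof.** (a) Condition on the learner's internal randomness. Modify the learner so that it plays zero from the first round in which $\sum\|a_t\|^2$ would exceed $E_0=1/(10\eta^2)$. Let $\varphi_\pm$ be the joint densities of its observations under the two signs.

Given the past, round $t$ has affinity at least $1-5\eta^2\|a_t\|^2$. By backward induction, the conditional affinity of rounds $t,\dots,\tau$ is at least $1-5\eta^2(E_0-\sum_{s<t}\|a_s\|^2)$. Thus $\int\sqrt{\varphi_+\varphi_-}\ge1/2$. By the Cauchy–Schwarz inequality, $\int\min\{\varphi_+,\varphi_-\}\ge1/8$.

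The truncated losses $\min\{f_\pm,F\}$ of the original learner are functions of the modified learner's observations. Indeed, either the two learners coincide, or both truncated losses equal $F$. The two truncated losses sum to at least $F$. Hence $\mathbb Ef_{\operatorname{sign}(b)}\ge\frac12\cdot F\cdot\frac18$.

(b) Apply (a) with $f_\pm=\sum_t\|a_t\mp\eta\mu_t\|^2$ and $F=\eta^2\sum_t\|\mu_t\|^2$. We have $f_++f_-\ge2F$. If $\sum_t\|a_t\|^2>1/(10\eta^2)\ge4F$, then the triangle inequality gives $f_\pm\ge F$. $\square$

### A.2 Proof of Lemma 4

In a given round, put $x=\lambda g'(u-a)$ for each expert. Then $|x|\le1/2$, and
$$e^{-\phi(a)}\le e^{x-x^2}\le1+x.$$
The definition of $u$ gives $\sum\theta x=0$, so the update does not increase the total weight. Each expert starts with weight one, so no weight ever exceeds $T|\Gamma|$. For the expert with rate $\lambda$ created at the start of $I$, this means
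$$-\sum_{t\in I}\phi_t(a_t)\le\log(T|\Gamma|).\tag{9}$$

Consider one round in $I$ for this expert. Write $a^*=K^*z$, and let $K_1,H_1$ be the values after the update (5). We have the identities
$$\phi(a)-\phi(a^*)=\nabla\phi(a)'(a-a^*)-\lambda^2\|a-a^*\|^2,$$
$$\|K_1-K^*\|_{H_1}^2=\|K^+-K^*\|_H^2+\lambda^2\|a-a^*\|^2-\nabla\phi(a)'(a-a^*)+\tfrac14\|\nabla\phi(a)\|^2z'H_1^{-1}z.$$
Since $K^*$ is feasible for the projection, $\|K^+-K^*\|_H\le\|K-K^*\|_H$. Also $\|\nabla\phi(a)\|\le\lambda+4\lambda^2U\le2\lambda$, and $\lambda^2z'H_1^{-1}z\le\log\det H_1-\log\det H$. Therefore
$$\phi(a)-\phi(a^*)\le\|K-K^*\|_H^2-\|K_1-K^*\|_{H_1}^2+\log\det H_1-\log\det H.$$
Summing over $I$ and adding (9), we obtain
$$-\sum_{t\in I}\phi_t(K^*z_t)\le\log(T|\Gamma|)+\|K^*\|_F^2+d\log(1+TZ^2).$$
Substituting the definition of $\phi_t$ and dividing by $\lambda$ proves the lemma. $\square$

### A.3 Proof of Lemma 6

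We write the optimal policy as the solution of a well-conditioned linear equation. We then approximate that solution by a low-degree polynomial in banded matrices, as in the classical analysis of inverses of band matrices [22].

*Reduction to linear policies.* Stack all signals over time. Then $\mathbf y=\bar{\mathbf y}+\mathbf G\mathbf u$ and $\bar{\mathbf y}=\mathbf F\mathbf w+\mathbf e$. Block $(k+i,k)$ of $\mathbf G$ is $G_k^i$, and $\mathbf F$ is defined in the same way with $B_k$ replaced by $I$. Both matrices have norm at most $\chi$. Define
$$\boldsymbol\Sigma=\mathbf F(I\otimes\Sigma_w)\mathbf F'+I\otimes\Sigma_e,\qquad\mathbf H=\mathbf G'(I\otimes Q_y)\mathbf G+I\otimes Q_u,\qquad\mathbf E=\mathbf G'(I\otimes Q_y)\boldsymbol\Sigma.$$

Take a causal policy with finite expected cost, and fix its internal randomness. By induction, $u_k$ is a square-integrable function of $\bar y_1,\dots,\bar y_k$. Let $X\bar{\mathbf y}$ be the $L^2$ projection of $\mathbf u$ onto the linear functions of $\bar{\mathbf y}$. Since $\bar{\mathbf y}$ is Gaussian, its innovations after time $k$ are independent of $u_k$. Hence $X$ is block lower triangular.

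The residual $\mathbf u-X\bar{\mathbf y}$ is orthogonal to $\bar{\mathbf y}$, so it adds a nonnegative term to the expected cost. Therefore $J^*$ is the minimum, over block lower triangular $X$, of
$$J(X)=J(0)+2\operatorname{tr}(X'\mathbf E)+\operatorname{tr}(X'\mathbf HX\boldsymbol\Sigma).$$

*Truncation.* Let $\ell$ be the smallest positive integer with $\chi\rho^\ell\le1/T$. Delete the blocks of $\mathbf G$ and $\mathbf F$ with lag larger than $\ell$. Define $\tilde{\boldsymbol\Sigma},\tilde{\mathbf H},\tilde{\mathbf E}$ and $\tilde J$ from the truncated matrices, keeping the constant $J(0)$. Then $\tilde{\mathbf H}$ and $\tilde{\boldsymbol\Sigma}$ have block bandwidth at most $\ell$, and $\tilde{\mathbf E}$ has block bandwidth at most $2\ell$. Each differs from its original by $\tilde O(1/T)$ in spectral norm.

The maps $X\mapsto\mathbf HX\boldsymbol\Sigma$ and $X\mapsto\tilde{\mathbf H}X\tilde{\boldsymbol\Sigma}$ are self-adjoint in the Frobenius inner product. Their spectra lie in $[\alpha\nu,\bar c]$, where $\bar c=\beta\sigma^2(1+\chi^2)^2$. So the minimizers of $J$ and $\tilde J$ have Frobenius norm $\tilde O(\sqrt T)$. On matrices of that size, $|J-\tilde J|=\tilde O(1)$.

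*A banded policy.* Let $\Pi$ be the orthogonal projection onto block lower triangular matrices, and let
$$\mathcal T(X)=\Pi\big(X-\tilde{\mathbf H}X\tilde{\boldsymbol\Sigma}/\bar c\big).$$
This map has norm at most $1-\alpha\nu/\bar c$. The minimizer $\tilde X$ of $\tilde J$ satisfies $\tilde X=\mathcal T\tilde X-\Pi\tilde{\mathbf E}/\bar c$. With $t=\lceil\bar c\log T/(\alpha\nu)\rceil$, define
$$X^\circ=-\frac1{\bar c}\sum_{s<t}\mathcal T^s\Pi\tilde{\mathbf E}=\tilde X-\mathcal T^t\tilde X.\tag{10}$$
Then $\|X^\circ-\tilde X\|_F\le\|\tilde X\|_F/T$, and hence $J(X^\circ)\le J^*+\tilde O(1)$.

The matrix $X^\circ$ has block bandwidth at most $2\ell t$. Set $m=2\ell t+1$ and $M_k^l=X^\circ_{k,k-l}$, with $M_k^l=0$ if $l\ge k$. This comparator has expected cost $J(X^\circ)$.

*Size and variation.* Block $(a,b)$ of $\mathcal T(X)$ involves only those blocks of $X$ whose indices are within $\ell$ of $a$ and $b$, respectively. So $M_k$ is unchanged if the sum in (10) is computed from the submatrices of $\tilde{\mathbf H},\tilde{\boldsymbol\Sigma},\tilde{\mathbf E}$ whose block rows and columns lie in
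$$I_k=[k-3\ell t,\,k+3\ell t]\cap[1,T].$$
Principal submatrices obey the same spectral bounds, so the localized map $\mathcal T_k$ is also a contraction. It follows that $\|M_k\|_F\le(t/\bar c)\sqrt{p|I_k|}\,\|\tilde{\mathbf E}\|$. This is at most a number $R=\tilde O(1)$ determined by the known constants and $T$.

Now let $4\ell t<k<T-4\ell t$. The submatrices for $I_{k+1}$ are given by the same formulas as those for $I_k$, with every time index shifted by one. Lemma 1 applies to the blocks of both $\mathbf G$ and $\mathbf F$. Corresponding submatrices therefore differ by $\tilde O(1)\sum_{|j-k|\le4\ell t}\Delta_j$. Contractions satisfy $\|\mathcal T_{k+1}^s-\mathcal T_k^s\|\le s\|\mathcal T_{k+1}-\mathcal T_k\|$, so (10) gives
$$\|M_{k+1}-M_k\|_F\le\tilde O(1)\sum_{|j-k|\le4\ell t}\Delta_j.$$
Each of the other $O(\ell t)$ values of $k$ adds at most one switch and at most $2R$ to the path length. Summing over $k$ yields $S=\tilde O(1+L)$ and $P=\tilde O(1+V)$. $\square$
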